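# Analytic Weights Attain the Asymptotically Optimal Rate of LISTA without False Positives on Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Highlights

We compare analytic and learned weights by their worst-case error on bounded $s$-sparse signals. Measurements are noiseless, the dictionary is a large Gaussian $N\times M$ matrix of fixed aspect ratio, and $s\ge\log^2N$. Networks have input-independent parameters and make no false positives. Let $\tilde\mu$ be the generalized coherence.

- ALISTA converges at rate $(1+o(1))\,s\tilde\mu$ per layer. For $s\tilde\mu\le1$, **no learned weights have an asymptotically better rate**, at any depth.
- The threshold $s\tilde\mu=1$ is **sharp**. For $s\tilde\mu\ge1+\epsilon$, even $e^{cs}$ learned layers miss some full-amplitude signal entirely.
- The weights must really minimize coherence. The usual **Frobenius surrogate fails** already at sparsity of order $\sqrt{N/\log N}$.

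## Introduction to Analytic LISTA (ALISTA)

**Problem:** Given $b=Dx^*$, where $D\in\mathbb R^{N\times M}$ has unit columns $D_j$, recover
$$x^*\in\mathcal X(B,s)=\{x:\|x\|_0\le s,\ \|x\|_\infty\le B\}.$$

**LISTA** [1] starts at $x^0=0$ and learns every matrix and threshold in
$$x^{k+1}=\eta_{\theta_k}(W_1^kb+W_2^kx^k),$$
where $\eta_\theta$ is soft-thresholding. LISTA-CP [2] imposes $W_2^k=I-W_1^kD$.

**ALISTA** [3] learns two scalars per layer:
$$x^{k+1}=\eta_{\theta_k}\big(x^k-\gamma_k\tilde W^T(Dx^k-b)\big).$$
Its weight minimizes coherence. We take absolute values, as in [2], and minimize column by column:
$$\tilde W_i\in\arg\min_{w:\,w^TD_i=1}\ \max_{j\ne i}|w^TD_j|.\tag{1}$$
Let $\mu_i$ be the optimal value, and let $\tilde\mu=\max_i\mu_i$.

**Known results:** By [2, 3], the error contracts by $(2s-1)\tilde\mu$ per layer, without false positives, when $s<(1+1/\tilde\mu)/2$. The lower bound of [3] assumes no false positives and a singular-value condition on the weights. It shows that convergence on typical signals is at best linear, but its constant does not match the upper bound.

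Later work obtains faster rates when the nonzero entries are bounded away from zero [4], or lets the parameters depend on the input [4, 5]. Oblique weights were used earlier for greedy methods [6]. Barriers of order $\sqrt N$ are known for verifiable recovery conditions [7] and for particular greedy algorithms on random Fourier matrices [8].

**Issues:** Is the solution of (1) optimal in its actual rate and range of sparsity, or only in the order of convergence? Learned weights might gain a constant factor in every layer, and that gain would grow exponentially with depth.

## Contributions

In the setting of the Highlights:

- We asymptotically halve the contraction factor of [2, 3] and double its sparsity range, for unmodified ALISTA.
- We prove a matching lower bound at every depth, for arbitrary untied and uncoupled weights.
- We show that exponential depth becomes necessary as soon as $s\tilde\mu\ge1+\epsilon$.
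- We separate (1) from its Frobenius surrogate by an unbounded factor.

## From the Optimal Order to the Optimal Rate

**Model:** Fix $\delta\in(0,1)$, put $N=\lfloor\delta M\rfloor$, and let the $D_j$ be independent and uniform on the unit sphere. Fix $\epsilon\in(0,1)$. Constants depend only on $\delta$ and $\epsilon$. "With high probability" (w.h.p.) refers to $D$ as $M\to\infty$. On that event, each theorem holds for all indicated $s$, all $B>0$, and all networks, including those chosen after seeing $D$.

**Definition.** A *threshold network* starts at $x^0=0$ and computes $x^{k+1}$ from $b,x^0,\dots,x^k$. Its only restriction is that there are fixed $w_{k,i}\in\mathbb R^N$ and $\theta_{k,i}\ge0$ such that
$$x^0=\dots=x^k=0\quad\Longrightarrow\quad\operatorname{supp}x^{k+1}=\{i:|w_{k,i}^Tb|>\theta_{k,i}\}.$$
It has *no false positives* if $\operatorname{supp}x^k\subseteq\operatorname{supp}x^*$ for every layer $k$ and every $x^*\in\mathcal X(B,s)$.

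LISTA, LISTA-CP, TiLISTA and ALISTA are threshold networks. So are their versions with momentum, support selection or hard thresholding.

**The value of the coherence:** Let $Z$ be standard normal, and define $\lambda,\tau>0$ by
$$\mathbb P(|Z|>\lambda)=\delta,\qquad\tau^2=\mathbb E(|Z|-\lambda)_+/\lambda.$$
Lemma 1 gives $1/\tilde\mu=(\tau+o(1))\sqrt M$ w.h.p. For $M=2N$ this is about $0.94\sqrt N$.

**Theorem 1 (Rate of ALISTA).** *W.h.p., the following holds for $\log^2N\le s\le1/\tilde\mu$. Put $\rho=(1+\epsilon)s\tilde\mu$. ALISTA with weight (1), $\gamma_k=1$ and $\theta_k=B\rho^{k+1}$ has no false positives, and for all $k$,*
$$\sup_{x^*\in\mathcal X(B,s)}\|x^k-x^*\|_2\le2B\sqrt s\,\big((1+\epsilon)s\tilde\mu\big)^k.$$

**Theorem 2 (Matching lower bound).** *There is $c>0$ such that, w.h.p., the following holds for $\log^2N\le s\le1/\tilde\mu$. Every threshold network without false positives satisfies, for all $k$,*
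$$\sup_{x^*\in\mathcal X(B,s)}\|x^k-x^*\|_2\ge cB\sqrt s\,\big((1-\epsilon)s\tilde\mu\big)^k.$$

**Theorem 3 (Beyond the threshold).** *There is $c>0$ such that, w.h.p., the following holds for $(1+\epsilon)/\tilde\mu\le s\le M$. Every threshold network without false positives and with at most $e^{cs}$ layers outputs $0$ on some $x^*\in\mathcal X(B,s)$ with $\|x^*\|_\infty=B$.*

Theorem 1 holds because the entries of $\tilde W^TD-I$ nearly cancel inside every support. The difficulty in Theorem 2 is that a signal that is worst for one layer may already have been detected by an earlier one. We overcome this by replacing an atom with a random sparse imitation of it. Theorem 3 comes from a covering of measurement space by convex sets, each of which certifies one index of the support.

**Comparison of guarantees** (no false positives, up to factors $1+o(1)$):

| | ALISTA, analysis of [2, 3] | ALISTA, Theorem 1 | Any weights, Theorems 2–3 |
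|---|---|---|---|
| Rate per layer | at most $2s\tilde\mu$ | at most $s\tilde\mu$ | at least $s\tilde\mu$ |
| Sparsity reached | $1/(2\tilde\mu)$ | $1/\tilde\mu$ | at most $1/\tilde\mu$ at depth $e^{o(s)}$ |

**Scope:** These are worst-case statements. They do not cover input-dependent thresholds. They also do not limit methods that allow false positives, which can converge linearly at much larger sparsity [9].

## The Frobenius Surrogate

**Motivation:** Implementations usually replace (1) by minimizing $\|W^TD\|_F$ subject to $\operatorname{diag}(W^TD)=\mathbf 1$ [3–5]. In the present setting this loses an unbounded factor.

**Theorem 4 (Failure of the surrogate).** *There is $C_0$ such that, w.h.p., the following holds for $s\ge C_0\sqrt{N/\log N}$. If ALISTA with the Frobenius weight has no false positives, then it outputs $0$ on some $x^*\in\mathcal X(B,s)$ with $\|x^*\|_\infty=B$. This is true for every depth and every choice of $\gamma_k,\theta_k$.*

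At $s=\lceil C_0\sqrt{N/\log N}\rceil$, the weight (1) has rate $O(1/\sqrt{\log N})$ by Theorem 1.

## Appendix A: The Coherence Program on Gaussian Dictionaries

Put $h=M^{-1/2}$ and $P_S=\{w:|w^TD_j|\le h\text{ for all }j\notin S\}$. The subscript $-i$ deletes coordinate $i$. Linear programming duality gives
$$\frac1{\mu_i}=\frac1h\max_{w\in P_{\{i\}}}w^TD_i=\min\{\|v\|_1:Dv=D_i,\ v_i=0\}.\tag{2}$$
The last problem is minimum-$\ell_1$ interpolation, whose asymptotics are well studied; see [10]. We use standard width calculations to get the quantitative form needed here.

Let $g$ be standard Gaussian in $\mathbb R^M$, let $Y$ be a uniformly random subspace of codimension $d$, and let $r>0$. We use two published results.

- **Escape theorem** [11]. If a subset $\Omega$ of the unit sphere has width $\mathbb E\sup_{u\in\Omega}g^Tu\le\sqrt d-1-r$, then $Y$ meets $\Omega$ with probability at most $e^{-r^2/2}$.
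- **Kinematic bound** [12, Theorem I]. If a closed convex cone $\mathcal C$ has $\mathbb E\|\operatorname{proj}_{\mathcal C}g\|_2^2\ge d+r\sqrt M$, then $Y\cap\mathcal C\ne\{0\}$ with probability at least $1-4e^{-r^2/8}$.

**Lemma 1.** *There are $\kappa,\Lambda>0$ such that, w.h.p., for every $i$:*

*(a) $\|D^Tw\|_2\ge\kappa\|w\|_2$ and $\|D^Tw\|_1\ge\kappa\sqrt M\|D^Tw\|_2$ for all $w$.*

*(b) $h/\mu_i=\tau+O(N^{-1/3})$.*

*(c) The set $\{w\in P_{\{i\}}:w^TD_i\ge\tau-N^{-1/10}\}$ has diameter $O(N^{-1/40})$.*

*(d) There is $v$ with $Dv=D_i$, $v_i=0$, $\|v\|_1\le(1+\epsilon)/\tilde\mu$ and $\|v\|_\infty\le\Lambda h$.*

*Proof.* We obtain $D$ by normalizing the columns of a standard Gaussian matrix $\Gamma$. W.h.p., the row space and kernel of $D$ differ from those of $\Gamma$ by coordinatewise factors $1+O(\sqrt{\log N/N})$. These factors are absorbed by the errors below. We therefore work with the uniformly distributed subspaces of $\Gamma$.

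Part (a) is the usual smallest singular value bound together with Kashin's theorem [13].

Gaussian integration by parts gives, for $\ell>0$,
$$\mathbb E\eta_\ell(Z)^2+\ell\,\mathbb E|\eta_\ell(Z)|=\mathbb E\,Z\eta_\ell(Z)=\mathbb P(|Z|>\ell).\tag{3}$$
Let $\Psi(\ell)=(\delta-\mathbb E\eta_\ell(Z)^2)/\ell^2$. By (3), $\Psi'(\ell)=2(\mathbb P(|Z|>\ell)-\delta)/\ell^3$. Thus $\Psi$ has its unique maximum $\tau^2$ at $\lambda$, and $\Psi''(\lambda)<0$.

*The primal problem.* Consider vectors $a$ with $\|a_{-i}\|_\infty\le1$ and $t=ha_i\in[\tau/2,2\tau]$. Put $\ell=\sqrt{M-N}/\|a\|_2$, which lies in a fixed compact subinterval of $(0,\infty)$. We claim that, w.h.p., every such $a$ in the row space satisfies
$$t^2\le\Psi(\ell)+N^{-1/3}.\tag{4}$$
Since $|\ell a_j|\le\ell$ for $j\neq i$,
$$2g^T(\ell a)\le\|g\|_2^2+(M-N)-\|\eta_\ell(g_{-i})\|_2^2-(g_i-\ell a_i)^2.$$
The quantity $\sup_\ell\big|\|\eta_\ell(g_{-i})\|_2^2-M\mathbb E\eta_\ell(Z)^2\big|$ has expectation $O(\sqrt M)$. To see this, bound the supremum by an endpoint value plus the integral of the absolute derivative, and use the variance of each sum.

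A vector violating (4) has $\mathbb E\eta_\ell(Z)^2+\ell^2t^2>\delta+\ell^2N^{-1/3}$. So the normalized violating vectors have width at most $\sqrt{M-N}-cN^{1/6}$. The escape theorem and a union bound over $i$ prove the claim.

The upper bound in (b) follows, after scaling $a$ down if $t>2\tau$.

For $w$ in the set of (c), apply (4) to $a=D^Tw/h$. It forces $\ell=\lambda+O(N^{-1/20})$, and hence
$$\|D^Tw\|_2=\sqrt{1-\delta}/\lambda+O(N^{-1/20}).$$
Apply this to two points of the set and to their midpoint. The parallelogram law and (a) give (c).

*The dual problem.* Let $t=\tau-N^{-1/3}$. If $\|u_{-i}\|_1\le t\sqrt M\,u_i$, then
$$g^Tu\le(\lambda t\sqrt M+|g_i|)u_i+\|\eta_\lambda(g)\|_2\|u_{-i}\|_2.$$
By (3), the unit vectors of this cone have width at most
$$\sqrt{M(\lambda^2t^2+\mathbb E\eta_\lambda(Z)^2)}+1\le\sqrt N-cN^{1/6}.$$
W.h.p. the kernel misses them for every $i$. By (2), this completes (b).

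*A flat representation.* Consider the cone
$$\mathcal C=\{u:\|u_{-i}\|_1\le(1+\epsilon/2)\tau\sqrt M\,u_i,\ \ \|u_{-i}\|_\infty\le\Lambda hu_i/2\}.$$
Choose $\ell<\lambda$ so close to $\lambda$ that $(\mathbb E|\eta_\ell(Z)|/\ell)^{1/2}<(1+\epsilon/2)\tau$. Set $u_{-i}=\eta_\ell(g_{-i})$ and $u_i=(\ell M\mathbb E|\eta_\ell(Z)|)^{1/2}$. W.h.p., $u$ satisfies the first constraint of $\mathcal C$. By (3), both $g^Tu/M$ and $\|u\|_2^2/M$ converge in probability to $\mathbb P(|Z|>\ell)>\delta$.

Now clip $u_{-i}$ at a sufficiently large constant. W.h.p. we still have $g^Tu/\|u\|_2\ge\sqrt{N+cM}$, and for large $\Lambda$ the clipped vector lies in $\mathcal C$. By the kinematic bound, w.h.p. the kernel contains a nonzero $u'\in\mathcal C$ for every $i$. Take $v=e_i-u'/u_i'$ and use (b). ∎

## Appendix B: Proof of Theorem 1

Put $G=\tilde W^TD$. The following cancellation estimate is proved by a leave-out argument.

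**Lemma 2.** *There is $\xi=o(1)$ such that, w.h.p., for all $S$ with $|S|\ge\log^2N$ and all $e\in\mathbb R^S$,*
$$\|(G-I)_{SS}\,e\|_1\le\xi|S|^2\tilde\mu\|e\|_\infty.$$

*Proof.* Let $V_i$ and $V_i^j$ maximize $w^TD_i$ over $P_{\{i\}}$ and $P_{\{i,j\}}$, respectively. They are almost surely unique, because $D_i$ is independent of these polytopes. We have $\tilde W_i=V_i/(V_i^TD_i)$, and $V_i^TD_i=\tau+O(N^{-1/3})$. Define $H_{ij}=V_i^TD_j$ for $i\ne j$, and $H_{ii}=0$.

Let $n=\lfloor\frac12\log^2N\rfloor$. It suffices to show that
$$|\sigma^TH_{IJ}\,\sigma'|=o(n^2h)\tag{5}$$
uniformly over disjoint $n$-sets $I,J$ and sign vectors $\sigma,\sigma'$. Indeed, averaging over random disjoint $I,J\subseteq S$ gives $|\sigma^TH_{SS}\sigma'|=o(|S|^2h)$, and $h=O(\tilde\mu)$.

Fix $I,J$ and put $T=I\cup J$, $\beta=N^{1/8}$ and $t=\sqrt{n\log N}=o(n)$. For $i\in I$, let
$$U_i=\operatorname{proj}_{P_T}(\beta D_i).$$
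This vector depends only on $D_i$ and the columns outside $T$. It is odd and $\beta$-Lipschitz in $D_i$.

Every $w\in P_T$ has norm $O(1)$. This follows from Lemma 1(a), because $\|D^Tw\|_1\le\sqrt M+\sqrt{2n}\|D^Tw\|_2$.

*Step 1: concentration.* An odd $L$-Lipschitz function of a uniform unit vector is sub-Gaussian with parameter $O(Lh)$. It is therefore $O(Lth)$, except with probability $M^{-10n}$. Conditioning on the other columns, we obtain:

- $|D_j^TD_l|=O(th)$ for $j\ne l$.
- $|U_i^TD_j|=O(th)$ for $j\in T\setminus\{i\}$.
- $|(V_i^j)^TD_j|=O(th)$ and $|(V_i^j-U_i)^TD_j|=O(th\|V_i^j-U_i\|_2)$ for $j\in J$.
- $|U_i^TU_{i'}|=O(\beta th)$ for $i\ne i'$.

By a union bound, these hold for all $I,J$ at once. The last estimate and Gershgorin's theorem show that the matrix $U$ with columns $U_i$ has $\|U\|_{\rm op}=O(1)$.

*Step 2: stability.* Let $w$ be $U_i$ or $V_i^j$. Both lie in $P_T$, and both satisfy $w^TD_i\ge V_i^TD_i-O(1/\beta)$. For $U_i$ this holds because it maximizes $w^TD_i-\|w\|_2^2/(2\beta)$ over $P_T$, which contains $V_i$.

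Let $z$ be the orthogonal projection of $w$ onto the span of $\{D_l:l\in T\setminus\{i\}\}$. By Step 1 and diagonal dominance of the Gram matrix, its coefficients are $O(th)$. Thus $\|z\|_2=O(nth)$, and $|z^TD_l|=O(nt^2h^2)$ for $l\notin T$.

Dividing $w-z$ by a factor $1+O(nt^2h)$ gives a point of $P_{\{i\}}$ within $O(nt^2h)$ of $w$. That point belongs to the set in Lemma 1(c). Hence $\|V_i^j-U_i\|_2=O(N^{-1/40})$, and Step 1 gives
$$(V_i^j)^TD_j=U_i^TD_j+o(h).$$

*Step 3: restoring one constraint.* Let $\operatorname{clip}$ denote projection onto $[-h,h]$. Then
$$H_{ij}=\operatorname{clip}\big((V_i^j)^TD_j\big).$$
Indeed, if $V_i^j$ satisfies constraint $j$, then $V_i=V_i^j$. Otherwise $V_i$ lies on the violated face, since if it did not, a small move toward $V_i^j$ would stay feasible and improve the objective.

By Step 2, it follows that
$$\sigma^TH_{IJ}\sigma'=\sum_{j\in J}\sigma_j'f(D_j)+o(n^2h),\qquad f(d)=\sum_{i\in I}\sigma_i\operatorname{clip}(U_i^Td).$$
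The function $f$ is odd, is $\sqrt n\|U\|_{\rm op}$-Lipschitz, and is independent of the columns in $J$. So the sum is $O(nth\|U\|_{\rm op})=o(n^2h)$, except with probability $M^{-10n}$. A union bound over $I,J,\sigma,\sigma'$ proves (5). ∎

*Proof of Theorem 1.* Put $e^k=x^k-x^*$. We show by induction that
$$\operatorname{supp}x^k\subseteq\operatorname{supp}x^*,\qquad\|e^k\|_\infty\le2B\rho^k,\qquad\|e^k\|_1\le(1+\epsilon)sB\rho^k.$$
These hold for $k=0$. The iteration reads
$$x^{k+1}=\eta_{\theta_k}\big(x^*-(G-I)e^k\big).$$
Every entry of $(G-I)e^k$ has magnitude at most $\tilde\mu\|e^k\|_1\le\theta_k$. So no false positive appears, and $\|e^{k+1}\|_\infty\le2\theta_k$.

Apply Lemma 2 to an $s$-set containing $\operatorname{supp}x^*$:
$$\|e^{k+1}\|_1\le s\theta_k+2\xi s^2\tilde\mu B\rho^k\le(1+2\xi)s\theta_k.$$
For large $N$ we have $2\xi\le\epsilon$, which closes the induction. Finally, $\|e^k\|_2\le\sqrt s\|e^k\|_\infty$. ∎

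## Appendix C: Proof of Theorem 2

It suffices to take $\epsilon<1/3$ and prove the theorem with $1-3\epsilon$ in place of $1-\epsilon$. Put
$$m=\lfloor\epsilon s/2\rfloor,\qquad\alpha=(1-2\epsilon)s\tilde\mu\le1-2\epsilon.$$
Let $\|a\|_{[m]}$ be the sum of the $m$ largest magnitudes in $a$. The sampling below is in the spirit of Maurey's empirical method.

**Lemma 3 (Imitating an atom).** *Assume the conclusions of Lemma 1, and let $N$ be large. Let $\mathcal A$ be a set of at most $M^2$ vectors in the row space of $D$. For every $a$ in the row space and every $i$, there is $x\in\mathcal X(1,s)$ with $x_i=0$ such that*
$$a^Tx\ge\alpha\|a\|_{[m]},\qquad|a'^Tx|\le(1+\epsilon)\|a'\|_{[m]}\quad\text{for all }a'\in\mathcal A.$$

*Proof.* Let $T$ index the $m$ largest magnitudes in $a$. Let $z$ equal $\operatorname{sign}(a)$ on $T\setminus\{i\}$ and zero elsewhere. If $i\notin T$, take $x=z$.

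Suppose $i\in T$. By symmetry assume $a_i\ge0$. Take $v$ from Lemma 1(d), so that $a'^Tv=a_i'$ for every $a'$ in the row space.

Independently for $j\notin T$, put $u_j=\operatorname{sign}(v_j)$ with probability $\alpha|v_j|$, and $u_j=0$ otherwise. Put $u_T=0$ and $x=z+u$. Since $\mathbb E\|u\|_0\le(1-\epsilon)s$, we have $x\in\mathcal X(1,s)$ with probability $1-o(1)$.

*The lower estimate.* Let $A=\|a_{T\setminus\{i\}}\|_1$. The entries of $a$ outside $T$ have magnitude at most $A/(m-1)$, and $\mathbb E\,a^Tu\ge\alpha a_i-\Lambda hA$. By Bernstein's inequality, with probability $1-o(1)$,
$$a^Tx\ge\alpha a_i+\Big(1-\Lambda h-O\big(\sqrt{s\log N}/m\big)\Big)A\ge\alpha\|a\|_{[m]}.$$
The last step uses $s\ge\log^2N$.

*The upper estimates.* Fix $a'\in\mathcal A$, and let $T'$ index its $m$ largest magnitudes. Split $u=u'+u''$, where $u'$ is the restriction of $u$ to $T'$. Then
$$\mathbb E\|u'\|_0\le m\Lambda h=O(1),\qquad|\mathbb E\,a'^Tu''-\alpha a_i'|\le2\Lambda h\|a'\|_{[m]}.$$
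The entries of $a'$ outside $T'$ have magnitude at most $\|a'\|_{[m]}/m$. So, except with probability $M^{-3}$, Bernstein's inequality gives $\|u'\|_0=O(\log N)$ and
$$a'^Tx=a'^T(z+u'+\alpha e_i)+o(1)\|a'\|_{[m]}.$$
The vector $z+u'+\alpha e_i$ has entries in $[-1,1]$ and at most $m+O(\log N)$ nonzeros. Hence $|a'^Tx|\le(1+o(1))\|a'\|_{[m]}$. A union bound over $\mathcal A$ finishes the proof. ∎

*Proof of Theorem 2.* Put $a_{k,i}=D^Tw_{k,i}$ and $\rho=\alpha/(1+\epsilon)\ge(1-3\epsilon)s\tilde\mu$. We prove by induction on $k$ that
$$\theta_{k,i}\ge B\rho^{k+1}\|a_{k,i}\|_{[m]}\quad\text{for all }i.\tag{6}$$
Assume (6) for the layers before $k$. Apply Lemma 3 to $a_{k,i}$ and $i$, with $\mathcal A$ consisting of the vectors $a_{l,j}$ for $\max(0,k-M)\le l<k$. Set
$$x^*=\frac{B\rho^k}{1+\epsilon}\,x\in\mathcal X(B,s).$$
For the layers in $\mathcal A$,
$$|a_{l,j}^Tx^*|\le B\rho^k\|a_{l,j}\|_{[m]}\le\theta_{l,j}.$$
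For older layers,
$$|a_{l,j}^Tx^*|\le sB\rho^k\|a_{l,j}\|_{[m]}\le s\rho^M\theta_{l,j}\le\theta_{l,j}.$$
Thus $x^0=\dots=x^k=0$ on this signal. Since $x_i^*=0$ and there are no false positives, $\theta_{k,i}\ge a_{k,i}^Tx^*$. By Lemma 3, this gives (6).

By (6), every $m$-sparse signal whose nonzero entries have magnitude $B\rho^k$ gives $x^k=0$. Its error is $B\sqrt m\,\rho^k$. ∎

## Appendix D: Proof of Theorem 3

Say that $C\subseteq\mathbb R^N$ *certifies* $i$ if it contains no $Dx$ with $\|x\|_0\le s$ and $x_i=0$.

**Lemma 4.** *Suppose a $K$-layer threshold network has no false positives, and its output is nonzero on every $x^*\in\mathcal X(B,s)$ with $\|x^*\|_\infty=B$. Then $\mathbb R^N$ is covered by $2KM$ convex sets, each certifying an index, and one subspace $Y_0$ containing no column of $D$.*

*Proof.* Let $Y_0$ be the common kernel of the $w_{k,i}$. It contains no $D_j$, since the output on $Be_j$ is nonzero.

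For $b\notin Y_0$, put $r_{k,i}(b)=\theta_{k,i}/|w_{k,i}^Tb|$, with value $\infty$ when the denominator vanishes. Order the pairs $(k,i)$ lexicographically. Let $C_{k,i}^\pm$ consist of those $b$ for which $(k,i)$ is the first minimizer of $r$ and $\pm w_{k,i}^Tb>0$.

Each such set is convex and invariant under positive scaling. To see this, write $(w,\theta)=(w_{k,i},\theta_{k,i})$. Another pair, with data $(w',\theta')$, imposes one of three conditions:

- $\theta|w'^Tb|\le\pm\theta'w^Tb$, if it is later;
- the same inequality in strict form, if it is earlier and $\theta'>0$;
- $w'^Tb=0$, if it is earlier and $\theta'=0$.

Now let $x$ be $s$-sparse with $Dx\in C_{k,i}^\pm$, and rescale so that $\|x\|_\infty=B$. The output is nonzero, so $r_{k,i}(Dx)<1$. For $t<1$ slightly larger than this value, exactly the minimizing pairs exceed their thresholds on $tDx$. On the signal $tx$ we therefore have $x^0=\dots=x^k=0$ and $x_i^{k+1}\ne0$. Hence $x_i\ne0$. ∎

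Put $\zeta=\epsilon/12$. Lemma 1(d), applied with $\epsilon/2$, gives for each $i$ a representation $v$ with $\|v\|_1\le(1-3\zeta)s$. Let $q=\Lambda h+\zeta s/M$, so that $q\le1/4$ and $q=O(s/M)$.

Let $y\in\mathbb R^M$ have independent entries, equal to $+1$ or $-1$ with probability $q$ each and to $0$ otherwise. Its law does not depend on $i$, and $y$ need not be $s$-sparse.

**Lemma 5.** *Assume the conclusions of Lemma 1. Every convex set $C$ that certifies an index $i$ satisfies $\mathbb P(Dy\in C)\le2e^{-cs}$.*

We use Pajor's lemma [14]: a set $A\subseteq\{\pm1\}^R$ shatters at least $|A|$ subsets of $R$. Here $U$ is *shattered* if every sign pattern on $U$ extends to a member of $A$. Step 2 adapts the density-restoring argument of [15].

*Proof.* We may assume the probability is positive. Write it as $2e^{-L}$, and assume $L\le\zeta^2s/3$, since otherwise we are done.

*Step 1: shattering.* Put $p_i=0$ and $p_j=|v_j|+\zeta s/M\le q$ for $j\ne i$. Give each coordinate an independent type in $\{\mathsf f,\mathsf u,+,-,0\}$, with respective probabilities
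$$p_j,\quad p_j,\quad q-p_j,\quad q-p_j,\quad1-2q.$$
Let $F$ and $U$ be the coordinates of types $\mathsf f$ and $\mathsf u$. We can generate $y$ by putting independent uniform signs on $F\cup U$ and reading the other entries from their types.

Let $E$ be the event that, for every choice of signs on $U$, some choice of signs on $F$ puts $Dy$ in $C$. This event depends only on the types. Given $F\cup U$ and the remaining types, $U$ is a uniformly random subset of $F\cup U$. Pajor's lemma therefore gives
$$\mathbb P(E)\ge\mathbb P(Dy\in C)=2e^{-L}.$$

*Step 2: conditioning.* Since $\mathbb E|F|\le(1-2\zeta)s$, Bernstein's inequality gives
$$\mathbb P(|F|>(1-\zeta)s)\le e^{-\zeta^2s/3}\le e^{-L}.$$
So there is $F_0$ with $|F_0|\le(1-\zeta)s$ and $\mathbb P(E\mid F=F_0)\ge e^{-L}$. Condition on $F=F_0$.

Whenever fixing a further coordinate $j\ne i$ to one of the types $\mathsf u,+,-$ more than doubles the probability of $E$, fix it. This happens at most $L/\log2\le\zeta s$ times.

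Let $J$ consist of $F_0$ and the fixed coordinates. Then $|J|\le s$ and $i\notin J$. Let $Q$ be the resulting product law of the types, and put $Q'=Q(\cdot\mid E)$. For $j\notin J\cup\{i\}$ and $\omega\in\{\mathsf u,+,-\}$, the marginals satisfy
$$Q_j'(\omega)\le2Q_j(\omega),\qquad Q_j(\omega)\le4q/3,\qquad Q_j(\mathsf u)\ge p_j,\qquad Q_j(+)=Q_j(-).$$
Put $\Delta_{j\omega}=Q_j'(\omega)-Q_j(\omega)$. Squared Hellinger distance is at most relative entropy, and $Q$ is a product measure. Therefore
$$\sum_{j,\omega}\Delta_{j\omega}^2\le8q\sum_{j,\omega}\Big(\sqrt{Q_j'(\omega)}-\sqrt{Q_j(\omega)}\Big)^2\le8q\,\mathrm{KL}(Q'\|Q)\le8qL.\tag{7}$$

*Step 3: separation.* Because $C$ certifies $i$, it misses the span of $\{D_j:j\in J\}$. So there is $w\ne0$ orthogonal to that span with $w^Tb\ge0$ on $C$. Put $a=D^Tw$. Then $a\ne0$ and $a_J=0$.

On $E$, choose the signs on $U$ opposite to those of $a$. This gives
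$$\sum_{j\in U}|a_j|\le|a_i|+\sum_{j\ne i\text{ of type }+}a_j-\sum_{j\ne i\text{ of type }-}a_j.$$
Take expectations under $Q'$, and use (7) and Cauchy–Schwarz:
$$\sum_{j\ne i}p_j|a_j|\le|a_i|+\sqrt{24qL}\,\|a\|_2.$$
On the other hand, $a_i=a^Tv$. This implies $|a_i|\le\sum_j|v_j||a_j|\le\|a_{-i}\|_1$. By Lemma 1(a),
$$\sum_{j\ne i}p_j|a_j|\ge|a_i|+\frac{\zeta s}M\|a_{-i}\|_1\ge|a_i|+\frac{\zeta\kappa s}{2\sqrt M}\|a\|_2.$$
Comparing the two bounds gives $L\ge\zeta^2\kappa^2s^2/(96qM)\ge cs$. ∎

*Proof of Theorem 3.* Suppose a $K$-layer network without false positives has nonzero output on every signal with $\|x^*\|_\infty=B$. Apply Lemma 4.

Flipping the first nonzero entry of $y$ preserves its law and changes $Dy$ by some $\pm2D_j\notin Y_0$. Hence
$$\mathbb P(Dy\in Y_0)\le\tfrac12+\mathbb P(y=0)\le\tfrac34.$$
Lemma 5 now gives $4KMe^{-cs}\ge1/4$. Since $s\ge c\sqrt M$, it follows that $K>e^{c's}$ for large $M$. ∎

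## Appendix E: Proof of Theorem 4

It suffices to treat $s=\lceil C_0\sqrt{N/\log N}\rceil$. Let $\Pi$ be the orthogonal projector onto the row space of $D$. For the Frobenius weight, row $j$ of $G=W^TD$ is the shortest vector in that space whose $j$-th entry is $1$. Thus $G_{jl}=\Pi_{jl}/\Pi_{jj}$.

Let $\Pi'$ be the projector onto the row space of $\Gamma$, a uniformly random projector of rank $N$. The following hold w.h.p.

- $\|\Pi-\Pi'\|_{\rm op}=O(\sqrt{\log N/N})$, by the rescaling in Appendix A.
- $\|\Pi'_{SS}-\delta I\|_{\rm op}=o(1)$ for all $|S|\le s$, by concentration and a net argument, since $s\log M=o(N)$. Hence $\|G_{SS}-I\|_{\rm op}=o(1)$.
- The $s$ largest off-diagonal magnitudes in the first row of $\Pi'$ are all $\Theta(\sqrt{\log N/N})$, with constants independent of $C_0$. Indeed, the off-diagonal part of that row has a uniform direction and norm $\sqrt{\delta(1-\delta)}+o(1)$, and $s\le\sqrt N$.

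Let $S$ and $\sigma$ be the positions and signs of these $s$ entries. Define $x$, supported on $S$, by $x_S=G_{SS}^{-1}\sigma$. Then $|(Gx)_j|=1$ for $j\in S$, and $\|x_S-\sigma\|_2=o(\sqrt s)$. Consequently
$$(Gx)_1\ge(c-o(1))\,s\sqrt{\log N/N}>1$$
when $C_0$ is large.

Rescale $x$ so that $\|x\|_\infty=B$. A first nonzero iterate on this signal would equal $\eta_{\theta_k}(\gamma_kGx)$. If it is nonzero anywhere on $S$, then it is also nonzero at $1\notin S$. So it must contain a false positive. Hence every iterate is zero. ∎
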